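\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{Exact Graph Quilting beyond the Gaussian Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Quilting is the problem of learning a graphical model when the variables are recorded in separate blocks, so that many pairs are never observed together. For Gaussian and nonparanormal data such recordings do not determine the graph, and existing methods either return a superset of the missing edges or rely on further structure such as low rank. We study pairwise models with polynomial node potentials of even degree $q$ and unknown monotone transformations of the margins. The case $q=2$ is the nonparanormal model, and we prove that it is the only degree for which this obstruction is generic. For every $q\ge4$, every connected graph on $p$ nodes and almost all edge weights, the copulas of the blocks determine the entire graph. Neither sparsity nor overlap is needed: $p/2$ disjoint pairs suffice. We then determine the statistical cost in high dimensions. When the margins and the potential are known, the couplings have small operator norm, and the blocks share $p^\alpha$ randomly coupled nodes, a linear estimator recovers an arbitrary dense graph in polynomial time from $p^{1/\alpha+O(1)}$ samples per block. For at most $p$ blocks of size at most $2p^\alpha$, every estimator needs $p^{1/\alpha-O(1)}$ samples.
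\end{abstract}

\section{Introduction}

Graphical models are widely used to describe functional connectivity between neurons. In calcium imaging, however, a large population is usually scanned in several sessions, each of which covers only part of it. Most pairs of neurons may then have no joint observation. Learning the conditional dependence graph of the whole population from such data is the Graph Quilting problem of \citet{vinci}. Its central question is whether the edges between neurons that were never recorded together can be recovered.

The known answers are partial. \citet{vinci} show that the graph of a Gaussian model is not identifiable without further assumptions. When the unobserved edges are weak, they recover the edges among observed pairs and a superset of the others. \citet{lrgq} recover the full graph when the covariance is a low-rank perturbation of a multiple of the identity and the blocks overlap sufficiently. More recently, \citet{keret} treat general distributions through the conditional independences within each block, which identify an equivalence class of graphs. \citet{naepels} select one joint law among those compatible with given Gaussian marginals and a given graph. Latent variable methods can be applied to a single block, but their guarantees need few hidden variables \citep{cpw} or a graph of large girth \citep{av}.

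Calcium imaging data are far from Gaussian. For this reason \citet{npgq} extend Graph Quilting to the nonparanormal model \citep{llw}, which has a Gaussian copula and arbitrary margins. They obtain the same guarantees as in the Gaussian case, including the superset for unobserved pairs. They also suggest that other non-Gaussian models may be less suited to quilting, because the existing methods operate on a correlation matrix. This raises the question of whether the non-identifiability comes from the missing observations alone, or also from the Gaussian copula.

In this paper we show that the Gaussian copula is essential to it. We replace the quadratic node potentials of the latent Gaussian vector by polynomials of even degree $q$, and keep the margins arbitrary. For every $q\ge4$, every connected graph and almost all edge weights, the graph is determined by any cover of the nodes by blocks of size at least two. The degree, the potentials and the margins are all unknown, and the competing graphs are unrestricted. We then ask how many samples are needed. In a more specific high-dimensional model, we show that an arbitrarily small power of $p$ shared nodes allows a dense graph to be recovered in polynomial time. We also find the optimal exponent of the sample size up to an additive constant.

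Several ingredients have precedents. Non-Gaussianity gives identifiability in independent component analysis \citep{comon} and in linear causal models \citep{lingam}. The closest result of this kind is that of \citet{sturma}, who identify a joint law from unpaired marginals. They require a linear model in which each block has at least as many variables as independent sources, whereas our blocks may contain two nodes of a large Markov random field. \citet{fefferman} recovers a feedforward network by analytic continuation of its output. The finite basis of moments that we use is known in lattice field theory \citep{weinzierl}, and our irreducibility argument is in the style of \citet{katz}. Our linear estimator combines the identity behind score matching \citep{hyvarinen} with two-sample instrumental variables \citep{ak} and instruments built from higher moments \citep{lewbel}.

Section~\ref{sec:meth} defines the model and two estimators. Section~\ref{sec:theory} states the results on edge recovery, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

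\section{Graph Quilting with Polynomial Potentials}\label{sec:meth}

\subsection{Problem Set-up}

\begin{definition}
Let $q\ge2$ be even. A model of degree $q$ consists of real polynomials $U_1,\dots,U_p$ with leading term $z^q/q$ and a symmetric matrix $J\in\R^{p\times p}$ with zero diagonal, where $I-J\succ0$ if $q=2$. The latent vector $Z\in\R^p$ has density
\begin{equation}\label{eq:model}
\mathsf p(z)\propto\exp\Big(-\sum_{j=1}^pU_j(z_j)+\frac12z^\top Jz\Big),
\end{equation}
and the observed variables are $X_j=g_j(Z_j)$ for strictly increasing functions $g_j$.
\end{definition}

Fixing the leading coefficient loses nothing, because scale can be absorbed into $g_j$. The conditional dependence graph of $X$ is $G=([p],E)$ with $E=\{\{i,j\}:J_{ij}\ne0\}$. Degree $2$ gives exactly the nonparanormal family. For $q\ge4$, the density \eqref{eq:model} is an exponential family graphical model in the sense of \citet{yang}, and $q=4$ includes the $\phi^4$ Markov random field \citep{bachtis}. The potentials may be asymmetric or have several wells.

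We observe blocks $V_1,\dots,V_K\subset[p]$. Block $k$ provides $n_k$ independent copies of $X_{V_k}$, and different blocks are independent. We write $O=\bigcup_kV_k\times V_k$ for the observed pairs and $O^c$ for the others. Since the $g_j$ are unknown, the available information about $J$ is the copula $\mathsf C_k$ of each $Z_{V_k}$. The goal is to recover all of $E$, including its part in $O^c$.

\subsection{Graph Quilting Methods}

\paragraph{Copula matching.} The first estimator uses only ranks within each block. It therefore remains valid when the functions $g_j$ change between sessions. It requires a compact set $\mathcal K$ of models, involving finitely many degrees, on which the nonzero $|J_{ij}|$ are bounded away from zero.

\begin{alg}[Copula matching]\label{alg:cop}
Compute the empirical copula $\wh{\mathsf C}_k$ of each block. Find a model in $\mathcal K$ that minimizes $\max_k\|\wh{\mathsf C}_k-\mathsf C_k\|_\infty$, and output its edge set $\wh E$.
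\end{alg}

\paragraph{Shared nodes as instruments.} The second estimator applies when $Z$ itself is observed, the potentials are known, and every block contains a set $S$ of shared nodes. Let $\phi(z_S)$ be the vector of all monomials in $z_S$ of degree at most $D$. Define matrices $B$ and $\Gamma$ by their rows
\[
B_{j\cdot}=\E[Z_j\,\phi(Z_S)^\top],\qquad
\Gamma_{j\cdot}=\E[U_j'(Z_j)\,\phi(Z_S)^\top-\partial_j\phi(Z_S)^\top].
\]
Integration by parts in \eqref{eq:model} gives
\begin{equation}\label{eq:stein}
\Gamma=JB.
\end{equation}
Row $j$ of both matrices depends only on the law of $(Z_j,Z_S)$, which is observed. In the Gaussian case $\E[Z\mid Z_S]$ is affine, so $B$ has rank at most $|S|+1$ for every $D$. For $q\ge4$ the conditional means are nonlinear, and $B$ can have rank $p$ even when $|S|=1$.

\begin{alg}[Instrumental quilting]\label{alg:iv}
For each $j$, estimate row $j$ of $B$ and of $\Gamma$ by sample means in one block containing $j$. Set $\wh J=\wh\Gamma\wh B^+$, where $\wh B^+$ is the pseudoinverse. Output $\wh E=\{\{i,j\}:i<j,\ |\wh J_{ij}|>\tau\}$ for a threshold $\tau>0$.
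\end{alg}

\section{Edge Recovery}\label{sec:theory}

We begin with identifiability, for which two assumptions suffice.

\begin{assump}[Block coverage]\label{as:cover}
The blocks cover $[p]$, and each has at least two nodes.
\end{assump}
\noindent A block with one node has a trivial copula and carries no information. The blocks may be disjoint.

\begin{assump}[Connectivity]\label{as:conn}
The graph $G$ is connected.
\end{assump}
\noindent Some condition of this kind is necessary, since an isolated edge in $O^c$ affects no block copula.

\begin{theorem}\label{thm:id}
Fix an even $q\ge4$, potentials $U_1,\dots,U_p$ of degree $q$, and a graph satisfying Assumption~\ref{as:conn}. For Lebesgue-almost every $J\in\R^E$, the following holds for all blocks satisfying Assumption~\ref{as:cover}. Let $(\wt U,\wt J)$ be any model on $[p]$, of any degree $\wt q\ge2$, with the same block copulas.
\begin{itemize}
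\item \emph{\textbf{Identification of the graph.}} We have $\wt q=q$ and $|\wt J_{ij}|=|J_{ij}|$ for all $i,j$. In particular, the two graphs are equal.
\item \emph{\textbf{Identification of the joint copula.}} If some node belongs to every block, then $\wt J=J$ and the two models have the same copula on all of $[p]$.
\end{itemize}
In contrast, if $O^c\neq\emptyset$, then every model of degree $2$ shares its block copulas with a model of degree $2$ that has a different graph.
\end{theorem}

The last statement is the known Gaussian obstruction \citep{vinci}. The first applies, for example, to the complete graph observed through $p/2$ disjoint pairs. In that design the observed conditional independences are the same for all connected graphs, so they cannot be the source of the information.

The proof has three steps. First, the copula of one dependent pair fixes the latent scale of both nodes, by a factorization argument for entire functions. Second, the latent density of a single node $j$ satisfies a linear differential equation, generically of order $(q-1)^{p-1}$, whose behavior at infinity reveals the unordered list of the weights $|J_{jl}|$. Third, an edge joins two nodes exactly when their lists share a nonzero value.

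\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:id}, the following hold for almost every $J$. If $\mathcal K$ contains the true model, then Algorithm~\ref{alg:cop} satisfies $\PP(\wh E\ne E)\le C\sum_ke^{-cn_k}$, where $c,C>0$ do not depend on the sample sizes. If $S\ne\emptyset$ and $D$ is large enough, then Algorithm~\ref{alg:iv} satisfies $\wh J-J=O_{\PP}((\min_kn_k)^{-1/2})$.
\end{corollary}

Corollary~\ref{cor} does not control the dependence on $p$. To do so we work in a more specific setting. Throughout, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Euclidean norm.

\begin{assump}[Known potential]\label{as:pot}
We observe $X=Z$, and every $U_j$ equals a known even polynomial $U$ of degree $q\ge4$ with $U''>0$.
\end{assump}

\begin{assump}[Shared nodes]\label{as:shared}
The blocks cover $[p]$, each has $n$ samples, and each contains a set $S$ of size $s=\lfloor p^\alpha\rfloor$, where $0<\alpha\le1/10$.
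\end{assump}
\noindent The blocks may share more nodes, but only $S$ is used. A small design of this type has about $p^{1-\alpha}$ blocks of size $2s$. It records each node outside $S$ in a single session, and observes a fraction $O(p^{\alpha-1})$ of the pairs.

\begin{assump}[Couplings]\label{as:coup}
Let $H=[p]\setminus S$. The matrices $J_{HH}$ and $J_{SS}$ are deterministic, with operator norm at most $3\beta$. The entries of $W=J_{HS}$ are independent $\mathcal N(0,\beta^2/p)$ variables.
\end{assump}
\noindent The matrix $W$ is unknown. The graph on $H$, which contains every unobserved pair, is arbitrary. It need not be sparse or connected, and its weights need not be generic.

\begin{theorem}\label{thm:hd}
Suppose that Assumptions~\ref{as:pot}--\ref{as:coup} hold. There are a constant $C_U$ depending only on $U$, and constants $D$ and $\beta_0>0$ depending only on $(U,\alpha)$, such that the following hold for each fixed $\beta\in(0,\beta_0]$ as $p\to\infty$. Probabilities include the randomness of $W$.
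\begin{itemize}
\item \emph{\textbf{Recovery in polynomial time.}} If $n\ge p^{1/\alpha+C_U}$, then Algorithm~\ref{alg:iv} uses at most $np^{C_U}$ arithmetic operations, and with probability $1-o(1)$, uniformly in $J_{HH}$ and $J_{SS}$,
\[
\|\wh J-J\|\le\sqrt{p^{1/\alpha+C_U}/n}.
\]
If the nonzero entries of $J_{HH}$ and $J_{SS}$ have modulus at least $p^{-3}$, $\tau=p^{-3}/2$ and $n\ge p^{1/\alpha+C_U+7}$, then $\wh E=E$ with probability $1-o(1)$.
\item \emph{\textbf{Lower bound.}} Suppose that $K\le p$, that $|V_k|\le2s$ for all $k$, and that $n\le p^{1/\alpha-6}$. Let $J_{SS}=0$, and let $J_{HH}$ be $p^{-3}$ times the adjacency matrix of a uniformly random graph independent of $W$. Then every estimator, even one that is given $W$, recovers $E$ with probability $o(1)$.
\end{itemize}
\end{theorem}

For small designs and minimum weight $p^{-3}$, the minimax sample size is therefore $p^{1/\alpha+O(1)}$, where the $O(1)$ term does not depend on $\alpha$. Since enlarging blocks only adds information, the lower bound also shows that no polynomial sample size works uniformly for $p$ blocks of bounded size. Thus blocks of size two suffice for identification, while recovery of dense graphs from polynomially many samples in at most $p$ sessions requires blocks of polynomial size.

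The upper bound rests on a lower bound for the smallest singular value of $B$. We take $\ell\approx1/\alpha$, so that there are more than $p$ products of $\ell$ shared nodes. We then show that the responses of the other nodes to these products are quantitatively independent whenever a cumulant of order $\ell+1$ is nonzero. The lower bound shows that responses of order below $1/\alpha$ are too few to encode the graph.

\section{Discussion}\label{sec:disc}

Among models with polynomial potentials, the nonparanormal is the one degree at which Graph Quilting fails for generic connected graphs. At every other degree the unobserved edges are identified, and under the conditions of Theorem~\ref{thm:hd} they can be computed by least squares. The information lies in non-Gaussian dependence. Skewed margins alone do not provide it, and a reduction to a rank correlation matrix discards it.

The results have clear limits. Theorem~\ref{thm:id} uses the polynomial form of the potentials and excludes a null set of weights. Theorem~\ref{thm:hd} needs known margins, a symmetric convex potential, and shared nodes with random couplings. Our constant $C_U$ is large, so the theorem establishes an exponent and does not give a practical sample size. We do not have a polynomial-time guarantee for rank data, or for blocks that overlap only along a chain. We have not tested the methods on data, and how well \eqref{eq:model} describes calcium imaging recordings remains to be studied.

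\appendix
\section{Proofs for Identification}

Let $q\ge4$, $r=q-1$ and $N=r^{p-1}$. Fix a node $j$, put $a=(J_{jl})_{l\ne j}$, and let $\nu$ be the law \eqref{eq:model} on $\R^{p-1}$ with node $j$ deleted. For a polynomial $f$ define
\[
[f](x)=\int f(y)\,e^{x\,a^\top y}\,\nu(dy),\qquad M=[1],\qquad M_\gamma=[y^\gamma]\quad\big(\gamma\in\{0,\dots,r-1\}^{p-1}\big).
\]
The density of $Z_j$ is proportional to $e^{-U_j}M$, and $\E[Z_l\mid Z_j=x]=[y_l](x)/M(x)$. A tilde denotes the same object in a second model.

The density of $\nu$ is $O(e^{-c|y|^q})$, so each $[f]$ is entire of order at most $q/(q-1)\le4/3$. Also $|M(x)|\le M(\operatorname{Re}x)$, and $\log M$ is convex on $\R$. If $a\ne0$, then $\log M(x)/|x|\to\infty$ as $x\to\pm\infty$. In that case $M$ has infinitely many zeros, since otherwise Hadamard's theorem would make it a polynomial times $e^{cx}$.

We have $[f]'=[(a^\top y)f]$. Integration by parts in $y_l$ gives
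\begin{equation}\label{eq:red}
[y_l^rf]=a_lx\,[f]+[f^*],\qquad f^*=\partial_lf+\Big(y_l^r-U_l'(y_l)+\sum_{i\ne j}J_{li}y_i\Big)f,
\end{equation}
where $\deg f^*<\deg f+r$. By induction, $[f]$ is a linear combination of the functions $x^iM_\gamma$ with $ri+|\gamma|\le\deg f$; here $|\gamma|$ is the sum of the entries. Hence the $\CC[x]$-span $\cM$ of the $N$ functions $M_\gamma$ is closed under differentiation.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
We use three lemmas, which are proved below.

\begin{lemma}\label{lem:margin}
Suppose that $Z_j$ and $Z_l$ are dependent, and that a second model of degree $\wt q\ge2$ has the same copula for this pair. Then $\wt q=q$, and there is a constant $c$ such that $\wt Z_j$ has the law of $Z_j+c$ and $\wt U_j(x+c)-U_j(x)$ is affine.
\end{lemma}

\begin{lemma}\label{lem:generic}
Under Assumption~\ref{as:conn}, for almost every $J\in\R^E$ and every $j$, the functions $M,M',\dots,M^{(N-1)}$ are linearly independent over $\CC(x)$. Consequently, so are the $M_\gamma$.
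\end{lemma}

\begin{lemma}\label{lem:list}
Suppose that the conclusion of Lemma~\ref{lem:generic} holds at node $j$, and that a second model of degree $q$ has $\wt M=e^{c_0+c_1x}M$. Then $\{|\wt J_{jl}|\}_{l\ne j}$ and $\{|J_{jl}|\}_{l\ne j}$ are equal as multisets.
\end{lemma}

Take $J$ as in Lemma~\ref{lem:generic}, with edge weights of distinct nonzero absolute values. This excludes only a null set. Every pair of nodes is dependent, because $[y_l]/M$ is not constant. By Assumption~\ref{as:cover}, Lemma~\ref{lem:margin} applies at every node.

Translating the coordinates of $\wt Z$ changes neither $\wt J$ nor the copula; it shifts the potentials and adds affine terms to them. We may therefore assume that $\wt Z_j$ and $Z_j$ have the same law and that $\wt U_j-U_j$ is affine, for all $j$. Comparing the marginal densities gives $\wt M=e^{c_0+c_1x}M$ at each node. By Lemma~\ref{lem:list}, corresponding rows of $J$ and $\wt J$ have the same absolute values up to order. For $\{i,j\}\in E$, the value $|J_{ij}|$ thus occurs in rows $i$ and $j$ of $\wt J$ and in no other row. Since $\wt J$ is symmetric, it must occur at position $(i,j)$. These values account for all nonzero entries of $\wt J$, which proves the first statement.

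Now let $j$ belong to every block. Then $(Z_j,Z_l)$ and $(\wt Z_j,\wt Z_l)$ have the same law for all $l$. For $i\ne j$, integration by parts gives $\E[U_i'(Z_i)\mid Z_j]=\sum_lJ_{il}\E[Z_l\mid Z_j]$, and likewise in the second model. Put $\Delta=\wt J-J$, and let $c_i$ be the constant $\wt U_i'-U_i'$. Subtracting the two identities yields
\[
\sum_{l\ne j}\Delta_{il}[y_l]+(\Delta_{ij}x-c_i)M=0.
\]
By Lemma~\ref{lem:generic}, $\Delta=0$ and $c_i=0$. Then $\wt M=M$ at node $j$, so $\wt U_j-U_j$ is also constant, and the two latent laws coincide.

Finally, let $q=2$ and $\Sigma=(I-J)^{-1}$. Exactly one positive definite completion of $\Sigma_O$ has an inverse vanishing on $O^c$ \citep{grone}. If $J_{O^c}\ne0$, that completion has a different graph. If $J_{O^c}=0$, every other completion has a different graph, and other completions exist by perturbation. Rescaling the coordinates gives a model of degree $2$.
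\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
We use four classical facts about nonconstant entire functions; see \citet{polya} and \citet[Chapter VIII]{titch}.
\begin{enumerate}
\item[(E1)] (P\'olya) If $A\circ\psi$ has finite order, then so does $\psi$, and either $\psi$ is a polynomial or $A$ has order zero.
\item[(E2)] (Borel) If $\psi$ has finite order, that order equals the exponent of convergence of the zeros of $\psi-w$ for all but at most one $w$.
\item[(E3)] (Wiman) If $A$ has order less than $1/2$, then $\min_{|x|=R}|A(x)|$ is unbounded in $R$.
\item[(E4)] If $f$ has order at most $4/3$, then $\min_{|x|=R}|f(x)|\ge\exp(-R^{3/2})$ for arbitrarily large $R$.
\end{enumerate}

Dependence implies $a\ne0$. Choose $u$ such that $\PP(Z_l\le u\mid Z_j=x)$ is not constant in $x$. Put $F_1(x)=\PP(Z_j\le x)$ and $F_2(x)=\PP(Z_j\le x,Z_l\le u)$. Both extend to entire functions of finite order. Moreover $F_2'/F_1'=M_*/M$, where $M_*(x)=\int_{y_l\le u}e^{xa^\top y}d\nu$ has order at most $4/3$. Define the entire functions $\wt F_1,\wt F_2$ in the same way, using the matching quantile of $\wt Z_l$. Equality of the copulas gives $F_i=\wt F_i\circ\chi$ on $\R$, where $\chi=\wt F_1^{-1}\circ F_1$ is real analytic with positive derivative. We will show that $\chi$ is affine.

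\emph{Step 1: a common factor.} There are nonconstant entire functions $A_1,A_2,\psi,\wt\psi$ such that
\begin{equation}\label{eq:factor}
F_i=A_i\circ\psi,\qquad\wt F_i=A_i\circ\wt\psi,\qquad\psi=\wt\psi\circ\chi\ \text{ on }\R.
\end{equation}
This is the usual construction of a common factor; compare \citet{er}. The irreducible germs of analytic curves in $\CC^2$, with their local uniformizing parameters as charts, form a Hausdorff complex manifold of dimension one \citep[\S\S2--3]{weyl}. A nonconstant holomorphic map $\CC\to\CC^2$ lifts holomorphically to it, by sending each point to its image germ. The lifts of $(F_1,F_2)$ at $x$ and of $(\wt F_1,\wt F_2)$ at $\chi(x)$ agree for real $x$, so the two lifts lie in one component. This component is not compact, because it carries a nonconstant holomorphic function. Its universal cover is not the disc, by Liouville's theorem, and is therefore $\CC$. Lift both maps to the cover so that $\psi(0)=\wt\psi(\chi(0))$, and let $(A_1,A_2)$ be the projection from the cover to $\CC^2$. Uniqueness of path lifting gives \eqref{eq:factor}.

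\emph{Step 2: $\psi$ is a polynomial.} We have $M_*/M=Q\circ\psi$ with $Q=A_2'/A_1'$. If $w$ is not a pole of $Q$, the zeros of $\psi-w$, counted with multiplicity, are zeros of the nonzero function $M_*-Q(w)M$. By (E1) and (E2), $\psi$ has order at most $4/3$.

Suppose that $\psi$ is not a polynomial. Then $A_1$ has order zero. The connected set $\psi(\R)$ lies in $\{|A_1|<1\}$, so it is bounded by (E3). The cluster set of $\psi(x)$ as $x\to-\infty$ is connected and consists of zeros of $A_1$. It is therefore a single zero $w_0$, say of multiplicity $e$. It follows that $|\psi(x)-w_0|^e\le CF_1(x)\le Ce^{-c|x|^q}$ as $x\to-\infty$. This contradicts (E4) for $\psi-w_0$.

\emph{Step 3: $\psi$ is affine.} Let $d=\deg\psi$. If $d=2$, then $F_1(c-x)=F_1(x)$ for some $c\in\CC$. As $x\to+\infty$ the right side tends to $1$. The left side tends to $0$, because $F_1'$ tends to zero uniformly at the ends of every horizontal strip. So $d\ne2$.

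Suppose that $d\ge3$. Near infinity there is a holomorphic map $\rho(x)=e^{2\pi i/d}x+O(1)$ with $\psi\circ\rho=\psi$. Differentiating $F_1\circ\rho=F_1$ gives
\[
M(\rho(x))\,\rho'(x)/M(x)=\exp\{U_j(\rho(x))-U_j(x)\}.
\]
The exponent has at most a pole at infinity. By (E4) for $M$, its real part is at most $CR^{3/2}$ on arbitrarily large circles $|x|=R$. The pole therefore has order at most one. Fix $b$ with $|\cos(2\pi/d)|<b<1$, and let $L(v)=\max_{-v\le x\le v}\log M(x)$. This function is convex and $L(0)=0$. Since $|M(\rho(x))|\le M(\operatorname{Re}\rho(x))$, the display gives
\[
L(v)\le L(bv)+O(v)\le bL(v)+O(v).
\]
Thus $L(v)=O(v)$, contradicting the superlinear growth of $\log M$. Hence $d=1$.

\emph{Step 4: conclusion.} Since $\psi$ is affine and $M$ has infinitely many zeros, so does $A_1'$. By Picard's theorem, $\wt F_1'=(A_1'\circ\wt\psi)\,\wt\psi'$ has a zero. It is therefore not a Gaussian density, and $\wt q\ge4$. Steps 2 and 3 now apply to $\wt\psi$ as well. Hence $\chi(x)=bx+c$ for some $b>0$ and $c\in\R$. Comparing densities shows that the polynomial $\wt U_j(bx+c)-U_j(x)$ equals $\log\wt M(bx+c)-\log M(x)$ up to a constant. This is $o(x^2)$ on $\R$, so the polynomial is affine. Its leading terms cancel only if $\wt q=q$ and $b=1$.
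\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Fix $j$. It suffices to find one $J\in\R^E$, possibly with zero entries, at which the derivatives are independent. Indeed, for each $d$, some maximal minor of the Taylor coefficients of the functions $x^iM^{(m)}$, $i\le d$, $m<N$, is then nonzero at that point. This minor is real analytic in $J$, so it vanishes only on a null set, and we take the union over $d$. We will choose $J$ supported on a spanning tree rooted at $j$.

Call a weighted rooted tree \emph{good} if its functions $M_\gamma$ are independent over $\CC[x]$ and $\cM$ is a simple module over the Weyl algebra $\CC\langle x,\partial\rangle$. Given the independence, simplicity is equivalent to irreducibility of the differential module $\CC(x)\cM$. One direction follows by clearing denominators. For the other, irreducibility implies that the quotient of $\cM$ by a nonzero submodule is finite dimensional over $\CC$. Taking the trace of $[\partial,x]=1$ shows that the quotient is zero. For a good tree, the derivatives of $M$ span $\CC(x)\cM$, so the first $N$ of them are independent.

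A single vertex is good, with $\cM=\CC[x]$. Every rooted tree is built from single vertices by the following two operations, and we show that the weights can be chosen to preserve goodness.

\emph{Adding a new root.} Join a new root with weight $1$ to the root of a good tree, and let $U$ be the potential of the old root. The module $e^{-U}\cM$ is simple. The transform $f\mapsto\int f(y)e^{xy}dy$ is injective on it, and turns $y$ into $\partial$ and $\partial$ into $-x$. Its image is the module of the new tree, which is therefore simple. Up to a common constant, the new generators are the transforms of $y^ie^{-U}M_\gamma$ with $0\le i<r$. It remains to show that the functions $\partial^m(y^ie^{-U}M_\gamma)$, $m\ge0$, are independent over $\CC$.

Give the basis element $y^ke^{-U}M_\gamma$ the weight $rk+|\gamma|$. By \eqref{eq:red}, differentiating $M_\gamma$ raises weight by at most $1$. Multiplication by the leading term $y^r$ of $U'$ raises it by $r^2$. Hence
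\[
\partial^m(y^ie^{-U}M_\gamma)=(-1)^my^{i+rm}e^{-U}M_\gamma+\text{terms of lower weight}.
\]
The leading terms are distinct, which proves independence.

\emph{Gluing two trees at their roots.} Let $\cA$ and $\cB$ be the irreducible differential modules over $\CC(x)$ of two good trees. Multiply the weights at the root of the second tree by $b>0$. This replaces $\cB$ by its pullback $\cB_b$ under $x\mapsto bx$, and the generators of the glued tree are the products $M_\gamma(x)M_{\gamma'}(bx)$. If $\cA\otimes\cB_b$ is irreducible, the multiplication map to functions is injective, and the glued tree is good. We show that this holds for all but finitely many $b$.

We use two facts from \citet[Chapters 2 and 3]{vdps}. First, duals and tensor products of semisimple differential modules over $\CC(x)$ are semisimple. Second, a differential module has a finite set of exponential parts $Q\in x^{1/e}\CC[x^{1/e}]$ at infinity, which is an isomorphism invariant. These parts all vanish exactly when infinity is a regular singular point.

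By the first fact, it suffices to show that
\[
\operatorname{End}(\cA\otimes\cB_b)=\operatorname{Hom}\big(\cA\otimes\cA^*,(\cB\otimes\cB^*)_b\big)
\]
has dimension one. By Schur's lemma, each module on the right contains the trivial module exactly once. Let $\mathcal D$ be a nontrivial irreducible summand of $\cB\otimes\cB^*$. The latter has a basis with polynomial connection matrix, so the horizontal sections of $\mathcal D$ have entire coordinates in that basis. If $\mathcal D$ were regular singular at infinity, these coordinates would be polynomials and $\mathcal D$ would be trivial. Hence $\mathcal D$ has a nonzero exponential part. The exponential parts of $\mathcal D_b$ are the $Q(bx)$. Among those of highest degree, the largest modulus of a leading coefficient is strictly increasing in $b$. So $\mathcal D_b$ is isomorphic to a given summand of $\cA\otimes\cA^*$ for at most one $b$. This proves the claim.
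\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Work with functions of large real $x$, and put $t=x^{1/r}$. Entire functions of $x$ that are independent over $\CC(x)$ remain independent over $\CC(t)$, as one sees by separating the powers of $t$ modulo $r$. Let $\mathcal V$ be the $\CC(t)$-span of the derivatives of $M$. It has dimension $N$ and basis $(M_\gamma)$. The $N$ functions $e^{-c_1x}\wt M_\gamma$ span a space that contains $M$ and is closed under differentiation. They therefore form a second basis of $\mathcal V$.

Let $\mathcal O$ be the ring of rational functions of $t$ that are bounded at infinity, and let $\vartheta=t^{-1}d/dx$. For any multi-index $\eta$ put $f_\eta=t^{-|\eta|}[y^\eta]$. Let $\cL$ be the $\mathcal O$-span of the $f_\gamma$ with all $\gamma_l<r$. By \eqref{eq:red} and induction, every $f_\eta$ lies in $\cL$, and
\[
f_{\eta+re_l}\equiv a_lf_\eta,\qquad\vartheta f_\eta\equiv\sum_la_lf_{\eta+e_l}\pmod{t^{-1}\cL}.
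\]
So $\vartheta$ preserves $\cL$. It acts on $\cL/t^{-1}\cL\cong\CC[y]/(y_l^r-a_l:l\ne j)$ as multiplication by $a^\top y$. The second basis gives a lattice $\wt\cL$ with the same description in terms of $\wt a$, because the factor $e^{-c_1x}$ contributes only $-c_1t^{-1}$ to $\vartheta$.

The characteristic polynomial of $\vartheta$ on $\cL/t^{-1}\cL$ is the same for every $\vartheta$-stable lattice in $\mathcal V$. We recall the standard argument. Suppose first that $t^{-1}\cL\subset\cL'\subset\cL$. The two characteristic polynomials share the factor coming from $\cL'/t^{-1}\cL$. The remaining factors come from $\cL/\cL'$ and $t^{-1}\cL/t^{-1}\cL'$. Multiplication by $t^{-1}$ identifies these two spaces and commutes with $\vartheta$ on them, since $[\vartheta,t^{-1}]=-t^{-r-2}/r$. This settles the special case, which includes $\cL'=t^{-1}\cL$. In general, the stable lattices $\cL+t^i\wt\cL$, $i\in\mathbb Z$, connect $\cL$ to a multiple of $\wt\cL$ by steps of this kind.

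Consequently the trace of $e^{\zeta\vartheta}$ on the two quotients is the same for every $\zeta\in\CC$. Since $r+1=q$, this trace equals
\[
N\prod_{l\ne j}\mathsf E(\zeta^ra_l^q),\qquad\text{where }\ \mathsf E(u)=\sum_{i\ge0}\frac{u^i}{(ri)!}.
\]
The nonconstant entire function $\mathsf E$ has order $1/r<1$, so it has zeros, and $\mathsf E(0)=1$. The least modulus of a zero of the product determines $\max_l|a_l|$. Dividing by the corresponding factor and repeating determines the multiset $\{|a_l|\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The graph is locally constant on $\mathcal K$, so the models with a wrong graph form a compact set. The block copulas are continuous in the parameters for the supremum norm, by Scheff\'e's lemma. By Theorem~\ref{thm:id}, every such model is at distance at least some $\delta>0$ from the truth in the criterion of Algorithm~\ref{alg:cop}. An error thus requires $\|\wh{\mathsf C}_k-\mathsf C_k\|_\infty\ge\delta/2$ for some $k$, where $\mathsf C_k$ is the true copula. Up to $O(1/n_k)$, this deviation is at most a constant times the uniform deviation of the empirical distribution function. The latter exceeds any fixed level with probability at most $Ce^{-cn_k}$ \citep{kiefer}.

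For the second claim, take $j\in S$. The $p$ functions $\E[Z_l\mid Z_j]$ are linearly independent by Lemma~\ref{lem:generic}. Polynomials are dense in $L^2$ of the law of $Z_j$, which has exponential moments. So $B$ has rank $p$ for large $D$, and the claim follows from \eqref{eq:stein} and the central limit theorem.
\end{proof}

\section{Proofs for High-Dimensional Recovery}

Let $2\lambda=\min U''$ and take $\beta_0\le\lambda/6$. Constants $c,C$ may depend on $U$ and $\alpha$, and also on $\beta$ except in Lemmas~\ref{lem:flat} and~\ref{lem:diag}. The event $\Omega=\{\|W\|\le3\beta\}$ has probability $1-o(1)$. Let $\mu$ be the law with density proportional to $e^{-U}$. On $\R^H$ define
\[
\nu_h(dy)\propto\exp\Big(-\sum_lU(y_l)+\frac12y^\top J_{HH}y+h^\top y\Big)dy,\qquad
\Lambda(h)=\log\int e^{h^\top y}d\nu_0,\qquad m=\nabla\Lambda.
\]
These objects do not depend on $W$, and $\E[Z_H\mid Z_S=z]=m(Wz)$. Every $\nu_h$ is $\lambda$-strongly log-concave, and so is $\mathsf p$ on $\Omega$. Such measures satisfy the Poincar\'e inequality $\operatorname{Var}f\le\lambda^{-1}\E|\nabla f|^2$, and their $1$-Lipschitz functions are sub-Gaussian with variance proxy $1/\lambda$ \citep{bgl}. By symmetry, $\nu_0$ and $\mathsf p$ are centered.

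We first choose the order of the instruments. The moment generating function of $\mu$ has order less than $2$ and has zeros $\zeta$, as in Appendix A. By Hadamard's theorem, the cumulants of $\mu$ are $\kappa_i=-(i-1)!\sum_\zeta\zeta^{-i}$ for $i\ge2$. Suppose that $e$ distinct zeros have the least modulus $\varrho$. By invertibility of the Vandermonde matrix, their contribution to the sum has modulus at least $c\varrho^{-i}$ for one of any $e$ consecutive values of $i$. The other zeros contribute $o(\varrho^{-i})$. Hence the nonzero cumulants have bounded gaps, and we can fix $\ell$ with
\[
1/\alpha<\ell\le1/\alpha+C_U',\qquad\kappa_{\ell+1}\ne0,
\]
where $C_U'$ depends only on $U$. Note that $\ell\ge11$. Set $D=6\ell$ and $T=\nabla^{\ell+1}\Lambda(0)$.

\begin{proof}[Proof of Theorem~\ref{thm:hd}, recovery]
Choose disjoint sets $S_1,\dots,S_\ell\subset S$ of size $b=\lfloor s/\ell\rfloor$. Then $b^\ell/p$ grows as a positive power of $p$. For $i\in S$ let $g_i=\sqrt p\,W_{\cdot i}/\beta$, which is a standard Gaussian vector. Define a matrix $Q$ by
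\[
Q_{j\sigma}=T[e_j,g_{\sigma_1},\dots,g_{\sigma_\ell}],\qquad j\in H,\quad\sigma\in S_1\times\dots\times S_\ell.
\]
Let $R$ be the remainder of the Taylor polynomial of $m$ at $0$ of degree $D$. Write $\|\cdot\|_2$ for the norm of $L^2(\mathsf p)$, with $W$ fixed. We use three lemmas, which are proved below.

\begin{lemma}\label{lem:chaos}
If $\beta_0$ is small enough, then with probability $1-o(1)$, $|Q^\top v|\ge|v|$ for all $v\in\R^H$.
\end{lemma}
\begin{lemma}\label{lem:rem}
With probability $1-o(1)$, $\E_{\mathsf p}|R(WZ_S)|^2\le p^2(s/\sqrt p)^{D+1}$.
\end{lemma}
\begin{lemma}\label{lem:coef}
On $\Omega$, every polynomial $P=\theta^\top\phi$ satisfies $|\theta|\le Cs^D\|P\|_2$.
\end{lemma}

Work on these events. Let $w=(v,u)\in\R^H\times\R^S$ be a unit vector, and put
\[
f(z)=\E[w^\top Z\mid Z_S=z]=v^\top m(Wz)+u^\top z.
\]
Let $P=\theta^\top\phi$ be the Taylor polynomial of $f$ of degree $D$. The coefficient of $z_{\sigma_1}\cdots z_{\sigma_\ell}$ in $P$ is $(\beta/\sqrt p)^\ell(Q^\top v)_\sigma$. The vector of linear coefficients is $u+W^\top\nabla^2\Lambda(0)v$, which has norm at least $|u|-|v|$. Hence $|\theta|\ge cp^{-\ell/2}$.

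Since $s\le p^{1/10}$, Lemma~\ref{lem:coef} gives $\|P\|_2\ge cp^{-11\ell/10}$, and Lemma~\ref{lem:rem} gives $\|f-P\|_2\le p^{4/5-12\ell/10}$. As $\ell\ge11$, we have $\|f-P\|_2\le\|P\|_2/2$ for large $p$. Therefore
\[
w^\top B\theta=\E[fP]\ge\tfrac12\|P\|_2^2\ge cs^{-2D}|\theta|^2.
\]
It follows that $|B^\top w|\ge\sigma_*:=cs^{-2D}p^{-\ell/2}$ for every unit vector $w$.

Each entry of $\wh B$ and $\wh\Gamma$ is unbiased with variance at most $C/n$, and there are at most $Cps^D$ entries. With probability $1-O(1/p)$, both matrices thus have Frobenius error at most $\varepsilon=ps^{D/2}/\sqrt n$. If $\varepsilon\le\sigma_*/2$, then $\wh B$ has full row rank, and \eqref{eq:stein} gives $\wh J-J=(\wh\Gamma-J\wh B)\wh B^+$. Consequently
\[
\|\wh J-J\|^2\le C\varepsilon^2/\sigma_*^2\le Cp^{\,2+\ell+30\alpha\ell}/n.
\]
Since $\alpha\ell\le1+C_U'$, the exponent is at most $1/\alpha+C_U-1$ for a suitable $C_U$. With this choice, the assumed sample size ensures $\varepsilon\le\sigma_*/2$. The operation count follows from $s^D\le p^{6\alpha\ell}$, after enlarging $C_U$ if needed. Finally, all entries of $W$ exceed $p^{-3}$ in modulus with probability $1-o(1)$, which gives the statement on thresholding.
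\end{proof}

The proofs of the three lemmas use two facts about cumulants. A \emph{flattening} of a tensor is the matrix obtained by assigning each of its indices to the rows or to the columns. It is \emph{proper} if both groups are nonempty.

\begin{lemma}\label{lem:flat}
For $k\ge2$, every proper flattening of $\nabla^k\Lambda(h)$ has operator norm at most $C_k$, uniformly in $h$ and $p$. In particular, $\|\nabla^k\Lambda(h)\|_F\le C_k\sqrt p$ and $\|\nabla^{k-1}m_j(h)\|_F\le C_k$.
\end{lemma}

\begin{proof}
Put $\Lambda_h(t)=\Lambda(h+t)-\Lambda(h)$, and define the Appell tensors $\mathsf A_k(y)=\nabla_t^ke^{t^\top y-\Lambda_h(t)}|_{t=0}$. For $k\ge1$ they are centered under $\nu_h$. For a symmetric tensor $F$ we have $\partial_i\langle F,\mathsf A_k\rangle=k\langle F_{i\cdot},\mathsf A_{k-1}\rangle$. Repeated use of the Poincar\'e inequality, as in \citet{liuli}, gives $\E\langle F,\mathsf A_k\rangle^2\le(k!)^2\lambda^{-k}\|F\|_F^2$. The same bound holds for general $F$ by symmetrization. Thus the matrix $\E[\mathsf A_{k_1}\otimes\mathsf A_{k_2}]$ has bounded operator norm.

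These matrices have generating function $\exp\{\Lambda_h(t+t')-\Lambda_h(t)-\Lambda_h(t')\}$. Each is therefore a sum of products of cumulant tensors, over the partitions of its $k_1+k_2$ indices in which every part meets both the rows and the columns. The partition with one part gives the flattening of $\nabla^{k_1+k_2}\Lambda(h)$. Every other term is, up to permutations of rows and columns, a Kronecker product of proper flattenings of lower order. Induction on the order completes the proof.
\end{proof}

\begin{lemma}\label{lem:diag}
The matrix $\Xi$ with entries $\Xi_{jl}=T_{j,l,\dots,l}$ satisfies $\|\Xi-\kappa_{\ell+1}I\|\le C\beta$.
\end{lemma}

\begin{proof}
Let $Y\sim\nu_0$ and $\xi=J_{HH}Y$. Given the other coordinates, $Y_j$ has law $\mu_{\xi_j}$, where $\mu_t(dy)\propto e^{ty}\mu(dy)$. The mean $\omega(t)$ of $\mu_t$ is Lipschitz in $t$. Let $f_l(y_l)$ be the entry $(l,\dots,l)$ of $\mathsf A_\ell$ at $h=0$. This is a centered polynomial with bounded coefficients, and $\Xi_{jl}=\E[Y_jf_l(Y_l)]$. Off the diagonal, $\Xi$ therefore agrees with the matrix $\Xi'_{jl}=\E[\omega(\xi_j)f_l(Y_l)]$. By the Poincar\'e inequality,
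\[
|u^\top\Xi'v|^2\le\operatorname{Var}\Big(\sum_ju_j\omega(\xi_j)\Big)\operatorname{Var}\Big(\sum_lv_lf_l(Y_l)\Big)\le C\beta^2|u|^2|v|^2.
\]
So the off-diagonal part of $\Xi$ has norm at most $C\beta$.

The entry $\Xi_{ll}$ is the cumulant of $Y_l$ of order $\ell+1$. Each moment of $\mu_t$ has a polynomially bounded derivative in $t$, and every fixed $L^k$ norm of $\xi_l$ is $O(\beta)$. Hence the first $\ell+1$ moments of $Y_l$ differ from those of $\mu$ by $O(\beta)$, and so does this cumulant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
Put $\Phi_{l\sigma}=\prod_{i=1}^\ell(g_{\sigma_i})_l$ and $\Delta_i=b^{-1}\sum_{k\in S_i}(g_kg_k^\top-I)$. Then
\[
b^{-\ell}(Q\Phi^\top)_{jl}=T[e_j,(I+\Delta_1)e_l,\dots,(I+\Delta_\ell)e_l].
\]
Expanding gives $b^{-\ell}Q\Phi^\top=\Xi+\sum_{\emptyset\ne A\subseteq[\ell]}X_A$, where $X_A$ has $\Delta_i$ in the positions $i\in A$ and the identity in the others.

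We first decouple. By Jensen's inequality, replacing $I$ by $g_k'g_k'^\top$ in $\Delta_i$, for independent copies $g'_k$, can only increase $\E\|X_A\|$. By rotation invariance, $gg^\top-g'g'^\top$ has the law of $gg'^\top+g'g^\top$. At the cost of a factor $2^{|A|}$, we may thus replace each $\Delta_i$ by $b^{-1}\sum_{k\in S_i}g_kg_k'^\top$. The result is multilinear in $2|A|$ independent Gaussian arrays, indexed by pairs $(k_i,a_i)$ and $(k_i',c_i)$ for $i\in A$. The coefficient of its $(j,l)$ entry is
\begin{equation}\label{eq:coef}
b^{-|A|}\prod_{i\in A}\delta_{k_ik_i'}\cdot\Big(T_{j,(a_i)_{i\in A},l,\dots,l}\prod_{i\in A}\delta_{c_il}\Big).
\end{equation}

For independent standard Gaussian variables $\gamma_i$ and $d_1\times d_2$ matrices $F_i$, the noncommutative Khintchine inequality bounds $\E\|\sum\gamma_iF_i\|$ by $\sqrt{2\log(d_1+d_2)}$ times the larger norm of the horizontal and vertical concatenations of the $F_i$ \citep[Theorem 4.1.1]{tropp}. We apply it to one array at a time, following \citet{hp} and \citet{blnv}. This bounds $\E\|X_A\|$ by $C(\log p)^\ell$ times the largest norm of a flattening of \eqref{eq:coef} in which $j$ is a row index, $l$ is a column index, and each index pair is placed on one side.

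Such a flattening is a Kronecker product. The factor $\delta_{k_ik_i'}$ has norm $\sqrt b$ if its two indices are on the same side, and norm $1$ otherwise. Let $F$ be the flattening of the expression in parentheses. If some $c_i$ is a row index, then $F$ is block diagonal in $l$. There are two cases.
\begin{itemize}
\item Suppose that $A\ne[\ell]$, so that $l$ is an index of $T$. After zero rows and columns are deleted, $F$ or each of its diagonal blocks is a submatrix of a proper flattening of $T$. Thus $\|F\|\le C$, and the total norm is at most $Cb^{-1/2}$.
\item Suppose that $A=[\ell]$. If some $c_i$ is a row index, the diagonal blocks are flattenings of $T$, so $\|F\|\le C\sqrt p$. Otherwise $F$ consists of at most $p$ copies of one flattening of $T$ placed side by side. Then $\|F\|\le C\sqrt p$, unless every $a_i$ is a row index. In that last case $\|F\|\le Cp$, but every factor $\delta_{k_ik_i'}$ has norm $1$. The total norm is at most $C(\sqrt{p/b^\ell}+p/b^\ell)$.
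\end{itemize}
Hence $\E\|X_A\|\to0$ for every $A$. By Lemma~\ref{lem:diag}, for small $\beta_0$ we obtain $|\Phi Q^\top v|\ge\frac12|\kappa_{\ell+1}|\,b^\ell|v|$ for all $v$, with probability $1-o(1)$. Since $\E\|\Phi\|_F^2\le pb^\ell=o(b^{2\ell})$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rem}]
Put $k=D+1$ and $\mathbb B=\{z:|z|^2\le C_1s\}$, where $C_1$ is large enough that $\PP(Z_S\notin\mathbb B\mid W)\le e^{-s}$ on $\Omega$. Lemma~\ref{lem:flat} gives $|R(h)|\le C|h|^k$. The complement of $\mathbb B$ therefore contributes at most $Cs^ke^{-s/2}$, which is negligible.

Fix $z\in\mathbb B$. Then $h=Wz$ has law $\mathcal N(0,\sigma^2I)$ with $\sigma^2\le Cs/p$. By Taylor's formula, $k!\,R_j(h)$ is an average of $\nabla^km_j(uh)[h,\dots,h]$ over $u\in[0,1]$. In the fourth moment of this expression, remove the $4k$ explicit factors of $h$ by Gaussian integration by parts. Each step gives a factor $\sigma^2$, and either pairs two such factors or differentiates one of the four tensors. We obtain a bounded number of terms. Up to a power of $u$, each is $\sigma^{2e}$ times the expectation of a complete contraction of four derivatives of $m_j$ along $e\ge2k$ pairs of indices.

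A trace within one tensor multiplies its Frobenius norm by at most $\sqrt p$. Contracting two different tensors along all their common indices is submultiplicative for this norm. By Lemma~\ref{lem:flat}, each term is at most $C(\sigma^2\sqrt p)^e\le C(s/\sqrt p)^{2k}$. Summing over coordinates gives
\begin{equation}\label{eq:fourth}
\big(\E_W|R(Wz)|^4\big)^{1/2}\le Cp\,(s/\sqrt p)^k.
\end{equation}

It remains to account for the dependence of the law of $Z_S$ on $W$. Its density is proportional to $\mathsf p_0(z)e^{\Lambda(Wz)}$, where $\mathsf p_0$ does not depend on $W$. Put $\Delta(z)=\Lambda(Wz)-\E_W\Lambda(Wz)$. For a standard Gaussian vector $g$, the Maurey--Pisier inequality gives $\E e^{u(f(g)-\E f(g))}\le\E e^{2u^2|\nabla f(g)|^2}$ \citep{pisier}. Take $f(g)=\Lambda(\sigma g)$, for which $|\nabla f(g)|\le\sigma^2|g|/\lambda$. Since $\sigma^4p\to0$, we get $\E_We^{\pm2\Delta(z)}\le2$ uniformly on $\mathbb B$.

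Let $\bar{\mathsf p}$ be the probability measure on $\mathbb B$ with density proportional to $\mathsf p_0(z)e^{\E_W\Lambda(Wz)}$. It does not depend on $W$. By Jensen's inequality,
\[
\E_{\mathsf p}\big[|R(WZ_S)|^2\mid Z_S\in\mathbb B\big]
=\frac{\int|R(Wz)|^2e^{\Delta}\,d\bar{\mathsf p}}{\int e^{\Delta}\,d\bar{\mathsf p}}
\le\int|R(Wz)|^2e^{\Delta}\,d\bar{\mathsf p}\ \int e^{-\Delta}\,d\bar{\mathsf p}.
\]
By \eqref{eq:fourth} and the Cauchy--Schwarz inequality, the two factors on the right have expectations at most $Cp(s/\sqrt p)^k$ and $2$. Markov's inequality, applied to each, finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Under a log-concave probability measure, a polynomial of degree at most $D$ satisfies $\|P\|_4\le C_D\|P\|_2$, in every dimension \citep{cw}. The score $\partial_i\log\mathsf p(Z)=-U'(Z_i)+(JZ)_i$ has bounded $L^4$ norm. Integration by parts gives
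\[
\|\partial_iP\|_2^2=-\E[P\,\partial_i^2P]-\E[P\,\partial_iP\,\partial_i\log\mathsf p]\le\|P\|_2\big(\|\partial_i^2P\|_2+C\|\partial_iP\|_2\big).
\]
By induction on the degree, $\|\partial_iP\|_2\le C\|P\|_2$. The same then holds for all higher derivatives. Now take expectations in the Taylor identity $\partial^\gamma P(0)=\sum_\eta\partial^{\gamma+\eta}P(Z_S)(-Z_S)^\eta/\eta!$. It has at most $Cs^{D-|\gamma|}$ nonzero terms, so $|\theta_\gamma|\le Cs^{D-|\gamma|}\|P\|_2$. There are at most $s^i$ multi-indices with $|\gamma|=i$, and summing the squares proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hd}, lower bound]
With probability $1-o(1)$, the event $\Omega$ holds and $\max|W_{ij}|\le p^{-1/2}\log p$. Fix such a $W$. For a block $V$, the density of $Z_V$ is proportional to $\exp\{-\sum_{i\in V}U(z_i)+\Psi_V(z)\}$, where
\[
\Psi_V(z)=\frac12z^\top J_{VV}z+\Lambda_V(J_{V^cV}z),\qquad
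\Lambda_V(h)=\log\int e^{h^\top y+\frac12y^\top J_{V^cV^c}y}\,\mu^{\otimes V^c}(dy).
\]

We first extend $\Psi_V$ to a large polydisc. Let $L(t)=\int e^{ty}d\mu$, and choose $c_0>0$ so that $|L(t)-1|\le1/2$ for complex $|t|\le c_0$. For such $t$, the complex measure $\mu_t=e^{ty}\mu/L(t)$ has total mass one, and its moment of order $i\ge1$ has modulus at most $(Ci)^{i/2}$. A monomial of degree $2k$ therefore has integral at most $C^kk!$ in modulus under any product of these measures. Since $V^c\subset H$, the absolute coefficients of $\frac12y^\top J_{V^cV^c}y$ sum to at most $1/p$. Expanding its exponential gives
\[
\Big|e^{\Lambda_V(h)}\Big/\prod_lL(h_l)-1\Big|\le\sum_{k\ge1}(C/p)^k\le\frac12\qquad\text{for }|h|_\infty\le c_0.
\]
Thus $\Lambda_V$ is analytic and bounded by $Cp$ on this polydisc. It follows that $\Psi_V$ is analytic and bounded by $Cp$ on $\{|z|_\infty\le\varrho\}$, where $\varrho=cp^{1/2-\alpha}/\log p$.

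Let $d$ be the largest integer with $d\alpha<1$, so that $d+1\ge1/\alpha$. By Cauchy's estimates, the Taylor coefficients of $\Psi_V$ are bounded by $Cp$. On the cube $\{|z|_\infty\le\log p\}$, the remainder after degree $d$ is at most
\[
Cp\,(\log p/\varrho)^{d+1}\le\delta:=p^{\,9/4-1/(2\alpha)}.
\]
All blocks together have at most $Cp^{1+d\alpha}$ coefficients of degree at most $d$. Round each to a multiple of $p^{-1/\alpha}$, and group the graphs on $H$ into cells according to the rounded values. The number of cells is at most $\exp(Cp^{1+d\alpha}\log p)=e^{o(p^2)}$.

For two graphs in the same cell, the functions $\Psi_V$ differ by at most $3\delta$ on the cube. Under both models, the complement of the cube has probability at most $Cpe^{-c\log^2p}$. The squared Hellinger distance between the two laws of $Z_V$ is therefore at most $C\delta^2$. For the complete data it is at most $CKn\delta^2\le Cp^{-1/2}$. So the data laws within a cell are within total variation distance $o(1)$ of each other, uniformly.

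Replace the data law of each graph by that of a fixed representative of its cell. This changes the success probability of any estimator by $o(1)$. After the replacement, the success probabilities of the graphs in one cell sum to at most one. The average success probability is thus at most
\[
e^{o(p^2)}\,2^{-\binom{p-s}{2}}+o(1)=o(1).\qedhere
\]
\end{proof}

\end{document}
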